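# A Trichotomy for the Number of Layers in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of modal depth $d$ in the counting modal logic $K^\#$ can be compiled into a graph neural network (GNN) with $O(d)$ layers. In this paper, we determine the exact number of layers, for $K^\#$ and for every extension of basic modal logic by counting modalities. Only three values occur: $d+1$ for graded modalities, $2d$ for linear equations, and $2d+1$ otherwise. The lower bounds hold for any width, real weights and any continuous piecewise linear activations. For rational networks, they also hold on undirected graphs and with global readout.

## 1 Introduction

A graph neural network classifies the vertices of a graph by updating their states, layer after layer. Nunn and Schwarzentruber [1] describe some of these networks with the logic $K^\#$, whose modalities are linear inequalities on numbers of successors. They also compile formulas into networks, in order to tune a network against a specification. Their compiler needs $O(d)$ layers for a formula of modal depth $d$, provided the states may be large. Since a layer moves information across one edge, $d$ layers are needed in general. We ask where the truth lies.

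> **Cost of a logic in layers**
> - input: a set $\Lambda$ of counting modalities, an integer $d\ge1$
> - output: the least number $\mathrm{layers}(\Lambda,d)$ of layers that suffices for every formula of depth at most $d$ built from Boolean connectives, $\Diamond$ and $\Lambda$

For instance, here are three modalities for a social network:

- Q1: does a person have at least three musician friends?
- Q2: does a person have exactly as many musician friends as painter friends?
- Q3: does a person have at least as many musician friends as painter friends?

One layer answers any of these questions. Yet they have three different costs once they are combined and nested. Call a modality *graded* if it can be defined by comparing counts with constants, like Q1. Call it *equational* if it can be defined by a Boolean combination of linear equations, like Q2.

**Theorem 1.** *For every set $\Lambda$ of modalities and every $d\geq 1$,*
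$$\mathrm{layers}(\Lambda,d)=\begin{cases}d+1&\text{if all modalities of }\Lambda\text{ are graded,}\\ 2d&\text{if all are equational and some is not graded,}\\ 2d+1&\text{otherwise.}\end{cases}$$

Thus graded modal logic is the largest of these logics that runs at one layer per modal level. Any further modality doubles the cost, and no width compensates for it. The contributions of this paper are:

- translations with $d+1$, $2d$ and $2d+1$ layers, using integer weights and the truncated ReLU;
- matching lower bounds for real weights and continuous piecewise linear activations;
- the same bounds for rational networks on undirected graphs, even with global readout;
- the fact that, for integer truncated-ReLU networks and properties of radius $d$, extra layers help up to $2d+1$ and never afterwards.

*Outline.* Section 2 recalls GNNs, and Section 3 classifies modalities. Section 4 gives the translations, and Section 5 proves that they are optimal. Sections 6 and 7 discuss related work and perspectives.

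## 2 Background on AC-GNN

Graphs are finite and directed, and their vertices are labeled by valuations. We write $u\to v$ for an edge, and $[P]\in\{0,1\}$ for the truth value of a statement $P$.

**Definition 1 (GNN).** In a GNN with $L$ layers, the initial state $x_0(u)$ lists the truth values of the relevant propositions at $u$. For $1\le t\le L$,
$$x_t(u)=\rho_t\Big(x_{t-1}(u)\,C_t+\sum_{u\to v}x_{t-1}(v)\,A_t+b_t\Big).$$
The matrices $C_t,A_t$ and the vector $b_t$ are real, of any dimensions. The map $\rho_t$ applies to each coordinate a continuous piecewise linear function with finitely many pieces. Its argument is the *preactivation*. The GNN accepts $(G,u)$ if the *score*, a fixed affine function of $x_L(u)$, is nonnegative.

A GNN is *rational* if all its parameters are rational, including those of the activations. It is *basic* if its parameters are integers and every activation is $\sigma(x)=\max(0,\min(1,x))$. Basic GNNs have Boolean states, and [1, Theorem 2] translates them into $K^\#$.

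A GNN *captures* a formula if it accepts exactly the pointed graphs that satisfy it. Appending identity layers does not change what a GNN accepts. Every activation is an affine function plus a linear combination of functions $\mathrm{ReLU}(x-\kappa)$, where $\mathrm{ReLU}(x)=\max(0,x)$.

## 3 Our proposal: three kinds of modalities

### 3.1 Syntax

The logic $K^\#$ of [1] has the following grammar, with $c\in\mathbb Z$:
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid E\ge0,\qquad E::=c\mid 1_\varphi\mid\#\varphi\mid E+E\mid c\times E.$$
Here $1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ counts the successors that satisfy $\varphi$. The *depth* of a formula is the nesting depth of $\#$. We write $\Diamond\varphi$ for $\#\varphi\ge1$, and $\oplus$ for exclusive or.

**Definition 2.** A *modality* is a formula $\theta(q_1,\dots,q_k)$ of depth 1 whose propositions occur only under $\#$. The logic $K(\Lambda)$ is the closure of the propositions under Boolean connectives, $\Diamond$, and the operations $\theta(\varphi_1,\dots,\varphi_k)$ for $\theta\in\Lambda$.

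Terms $1_\varphi$ can be removed by case distinction. So if $\Lambda$ contains all modalities, then $K(\Lambda)$ is equivalent to $K^\#$, depth by depth.

### 3.2 Semantics

Let $W=\{0,1\}^k$. For $w\in W$, let $n_w$ count the successors at which $(\varphi_1,\dots,\varphi_k)$ has truth values $w$. Then $\theta(\varphi_1,\dots,\varphi_k)$ says that $n$ belongs to a set $R\subseteq\mathbb N^W$. This set depends only on $\theta$, and it is a Boolean combination of linear inequalities with integer coefficients.

**Definition 3.** The modality $\theta$ is *graded* if $R$ is a Boolean combination, within $\mathbb N^W$, of conditions $n_w=c$. It is *equational* if $R$ is a Boolean combination of linear equations with integer coefficients and constant terms.

**Example 1.** The modality $2\#q_1+3\#q_2\ge7$ is graded. The modality $0\le\#q_1-\#q_2\le5$ is equational but not graded. The modality $\#q_1\ge\#q_2$ is not equational. The negative claims follow from Lemma 1 below.

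Write $\Sigma n$ for the sum of the entries of $n$, and $e_w$ for a unit vector. A *line* is a triple $(n,r,h)$ with $n,r\in\mathbb N^W$, $h\in\mathbb Z^W$, $\Sigma h=0$ and $\mathrm{supp}\,h\subseteq\mathrm{supp}\,r$. Its *profile* $\chi:\mathbb Z\to\{-1,1\}$ is defined by
$$\chi(z)=1\iff n+sr+zh\in R\text{ for all large integers }s.$$
Each inequality describing $R$ has an eventual truth value as $s$ grows, and this value is monotone in $z$. Hence $\chi$ is eventually constant in both directions, with limits $\chi(-\infty)$ and $\chi(+\infty)$.

**Lemma 1.**
1. *$\theta$ is graded iff every profile is constant.*
2. *$\theta$ is equational iff every profile satisfies $\chi(-\infty)=\chi(+\infty)$.*

*Proof.* ($\Rightarrow$) The eventual truth value of a condition $n_w=c$ does not depend on $z$. That of an equation is constant, or true for just one $z$.

($\Leftarrow$, point 1) Fix $i\ne j$ in $W$ and let $h=e_i-e_j$. Consider the $n\in\mathbb N^W$ with $n_j\ge1$ such that $R$ contains exactly one of $n$ and $n+h$. They are the integer points of finitely many rational polyhedra in $\mathbb R_{\ge0}^W$. Suppose that $\min(n_i,n_j)$ is unbounded on them. Then one of these polyhedra has an integer point $n$ and an integer recession vector $r$ with $r_i,r_j>0$. The line $(n,r,h)$ has $\chi(0)\neq\chi(1)$, a contradiction.

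So there is $B\ge1$ such that moving a unit between two coordinates that are at least $B$ preserves membership in $R$. Split $\mathbb N^W$ into finitely many cells according to the values $\min(n_w,B)$. Within a cell, membership depends only on $\Sigma n$. It is eventually constant in $\Sigma n$, as we see by increasing a single coordinate. Thus $R$ is finite or cofinite in each cell, and $\theta$ is graded.

($\Leftarrow$, point 2) We show that $R\cap F$ is a Boolean combination of equations for every rational affine subspace $F$, by induction on $\dim F$. We may assume that $\dim F>0$ and that $F$ contains some $n^0\in\mathbb N^W$. Let $V$ be the direction of $F$, and $I$ the set of coordinates that are not constant on $F$.

If a coordinate in $I$ is bounded on $F\cap\mathbb N^W$, we cut $F$ into finitely many slices and apply induction. Otherwise, a sum of recession vectors shows that the cone $U=\{r\in V: r_i>0\text{ for all }i\in I\}$ is nonempty.

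Among the coordinates and the affine functions describing $R$, let $E_1,\dots,E_m$ be those that are not constant on $F$. The kernels of their linear parts cut $U$ into open chambers. For an integer vector $r$ in a chamber, the eventual truth value of $n^0+sr\in R$ depends only on the chamber.

Take two chambers that share a wall, contained in a hyperplane $H$ of $V$. Pick an integer $r\in U$ in this wall and on no other of the hyperplanes. Pick an integer $h\in V\setminus H$. Replacing $h$ by $(\Sigma r)h-(\Sigma h)r$ ensures $\Sigma h=0$. The two limits of the profile of $(n^0,r,h)$ are the values of the two chambers, so these values agree. As $U$ is convex, all chambers have the same value.

Now let $n\in F\cap\mathbb N^W$ satisfy $|E_j(n)|>|E_j(n^0)|$ for all $j$. Then $E_j(n)-E_j(n^0)$ has the sign of $E_j(n)$. So $n-n^0$ lies in a chamber, and membership of $n$ is given by the common value. All other points of $F\cap\mathbb N^W$ lie in finitely many proper subspaces $F\cap\{E_j=c\}$, to which induction applies. ∎

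The kind of a modality is therefore decidable. We search in parallel for a defining Boolean combination, checked in Presburger arithmetic, and for an offending line.

## 4 From logic to GNN

Say that a basic GNN *provides* $\psi$ if $1_\psi$ is an integer linear combination of the coordinates of its last state. Such a network captures $\psi$ with the score $1_\psi-1$. Networks can run side by side, so we may provide finitely many formulas at once.

Let $E$ be an integer affine expression in terms $1_\psi$ and $\#\psi$, where each $\psi$ is provided. Then one more layer provides $E\geq0$ and $E=0$, because
$$[E\ge0]=\sigma(E+1),\qquad[E=0]=\sigma(E+1)-\sigma(E).\tag{1}$$

**Proposition 1.** *Every formula of depth at most $d$ is provided with $2d+1$ layers.*

*Proof.* A conjunction of $m$ literals says that the sum of their truth values is at least $m$. A Boolean function is a sum of mutually exclusive conjunctions. By (1), one layer therefore provides any Boolean combination of provided formulas. This settles $d=0$.

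A formula of depth $d\ge1$ is a Boolean combination of propositions and of inequalities on terms $\#\psi$, with $\psi$ of smaller depth. By induction, $2d-1$ layers provide the propositions and these $\psi$. One layer evaluates the inequalities and copies the propositions. One more combines them. ∎

For graded modalities, the Boolean layer can be removed.

**Example 2.** We have $1_{\Diamond p\wedge\Diamond q}=\sigma(\#p)+\sigma(\#q)-\sigma(\#p+\#q)$.

**Proposition 2.** *If all modalities of $\Lambda$ are graded, every formula of $K(\Lambda)$ of depth at most $d$ is provided with $d+1$ layers.*

*Proof.* The case $d=0$ is above. For $d\ge1$, the formula is a Boolean combination of conditions $X=c$ with $c\in\mathbb N$. Here $X$ is a term $1_p$, or a term $\#\psi$ with $\psi\in K(\Lambda)$ of smaller depth. By induction, $d$ layers provide these $p$ and $\psi$.

Every Boolean function is a multilinear polynomial with integer coefficients. So it suffices to provide each conjunction $X_1=c_1\wedge\dots\wedge X_m=c_m$ with one more layer. Let $B=2+\sum_jc_j$. We claim that the conjunction is equivalent to the single equation
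$$\sum_{j=1}^m(B^m+B^{j-1})X_j=\sum_{j=1}^m(B^m+B^{j-1})c_j .$$
Indeed, the $X_j$ are nonnegative integers. If $\sum_j X_j>\sum_j c_j$, the left side is larger, since $\sum_jB^{j-1}c_j<B^m$. Otherwise both sides are expansions in base $B$, whose lowest $m$ digits are the $X_j$ and the $c_j$. We conclude by (1). ∎

General equations may have terms of both signs, and this argument fails for them. We can still save the last layer, because the score tolerates a small error.

**Proposition 3.** *If all modalities of $\Lambda$ are equational and $d\ge1$, every formula $\varphi\in K(\Lambda)$ of depth at most $d$ is captured by a basic GNN with $2d$ layers.*

*Proof.* Read a proposition $p$ as the equation $1_p-1=0$. Then
$$1_\varphi=\sum_{J\subseteq\{1,\dots,m\}}\kappa_J\prod_{j\in J}[E_j=0],$$
where the $\kappa_J$ are integers and the $E_j$ are expressions over formulas of depth less than $d$. Proposition 1 provides these formulas with $2d-1$ layers. Take an integer $Z>2m\sum_J|\kappa_J|$. By (1), the quantity
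$$S=\sum_J\kappa_J\sum_{z=1}^Z\Big[\sum_{j\in J}z^jE_j=0\Big]$$
is an integer linear combination of the coordinates of one more layer. The sum over $z$ equals $Z$ if $E_j=0$ for all $j\in J$. Otherwise it counts roots of a nonzero polynomial, so it is at most $m$. Hence $|S-Z\cdot1_\varphi|<Z/2$, and the score $2S-Z$ captures $\varphi$. ∎

## 5 Optimality

We first settle the graded case.

**Proposition 4.** *For $d\ge1$, no GNN with $d$ layers captures $\Diamond^d(p\oplus p')$.*

*Proof.* Take an unlabeled path $u_d\to\dots\to u_1$, and give $u_1$ two leaves. In one graph the leaves are labeled $\{p\}$ and $\{p'\}$. In the other they are labeled $\{p,p'\}$ and $\emptyset$. The sums of their initial states agree. By induction on $t$, the state $x_t(u_j)$ is the same in both graphs whenever $t\le j$. But the formula holds at $u_d$ in only one of them. ∎

This proof uses two multisets that a formula can tell apart by counting, although their states have the same sum. We show that a modality that is not graded maintains this situation for two more layers at each level.

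### 5.1 Design of the formulas and the trees

Fix a modality $\theta$ that is not graded. By Lemma 1, it has a line $(n,r,h)$ with a nonconstant profile $\chi$. If $\theta$ is not equational, we choose the line so that $\chi(-\infty)\ne\chi(+\infty)$. Replacing $n$ by a suitable $n+sr+zh$ shifts the profile, so we may assume
$$\chi(0)\ne\chi(+\infty)\qquad\text{and}\qquad n\ge r.$$
Fix $w^*\in\mathrm{supp}\,r$. As $\Sigma h=0$, we can write $h=\sum_m(e_{w_m^+}-e_{w_m^-})$ with all $w_m^\pm\in\mathrm{supp}\,r$.

We will apply $\theta$ in three independent ways to the same successors. A *color* is a triple $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ of pairs in $W\times W$. For each level $i\geq0$ we use fresh propositions $c_{i,\gamma}$. A vertex has *level-$i$ color* $\gamma$ if $c_{i,\gamma}$ is its only true proposition of level $i$.

Let $\varphi_0=p\oplus p'$, and suppose that $\varphi_i$ is defined. For $j=1,2,3$, the *$j$-type* of a vertex of level-$i$ color $\gamma$ is the first entry of $\gamma_j$ if the vertex satisfies $\varphi_i$, and the second entry otherwise. A vertex with no level-$i$ color has $j$-type $w^*$.

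Each bit of the $j$-type is a Boolean combination of $\varphi_i$ and propositions. Applying $\theta$ to these $k$ bits gives a formula $\theta_{i,j}$. It says that the vector counting successors by $j$-type belongs to $R$. We set
$$\varphi_{i+1}=\theta_{i,1}\oplus\theta_{i,2},\qquad\xi_{i+1}=\theta_{i,1}\oplus\theta_{i,2}\oplus\theta_{i,3}.$$
The formulas $\varphi_d$ and $\xi_d$ belong to $K(\{\theta\})$ and have depth at most $d$.

Trees are directed away from the root and are evaluated at the root. For a multiset $X$ of trees, $x_t(X)$ denotes the sum of the states of their roots.

**Definition 4 (switch).** A *level-$i$ pair* of color $\gamma$ consists of two finite multisets $M^+,M^-$ of trees such that:

- they have the same size;
- all their roots have level-$i$ color $\gamma$;
- $M^+$ contains more models of $\varphi_i$ than $M^-$. The difference is the *gap*.

The pair is a *switch* for a GNN if $x_t(M^+)=x_t(M^-)$ for all $t\le2i$.

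Suppose that we have a level-$i$ pair of every color. By taking multiples, we give them the same gap $g\ge1$. Let $\gamma(j,m)$ be the color with $(w_m^+,w_m^-)$ in position $j$ and $(w^*,w^*)$ elsewhere. Let $(M_j^+,M_j^-)$ be the sum over $m$ of the pairs of color $\gamma(j,m)$. Write $\tau_j(X)\in\mathbb N^W$ for the vector counting the roots of $X$ by $j$-type. Then
$$\tau_j(M_{j'}^+)-\tau_j(M_{j'}^-)=[j=j']\,gh .$$

Any three vectors of $\mathbb N^W$ with the same sum equal $\tau_1(X),\tau_2(X),\tau_3(X)$ for some multiset $X$ of single vertices. It suffices to use colors $((w_1,w_1),(w_2,w_2),(w_3,w_3))$, whose types do not depend on $\varphi_i$.

Let $M$ be the sum of the six multisets $M_j^\pm$. The vectors $\tau_j(M)$ have the same sum and are supported in $\mathrm{supp}\,r$. So for some integer $s\ge1$ there are multisets $P,Q$ of such single vertices with
$$\tau_j(P)=sr-\tau_j(M),\qquad\tau_j(Q)=n\qquad(j=1,2,3).$$

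Fix a color $\gamma$. For $y\in\mathbb Z^3$ and an integer $N>\max_j|y_j|$, let $T(y,N)$ be the tree whose root is labeled only by $c_{i+1,\gamma}$ and whose immediate subtrees are
$$Q+N\cdot P+\sum_{j=1}^3\big((N+y_j)M_j^++(N-y_j)M_j^-\big).$$
The $j$-types of these subtrees are counted by $n+Nsr+gy_jh$. Thus, for fixed $y$ and all large $N$,
$$T(y,N)\models\theta_{i,j}\iff\chi(gy_j)=1.\tag{2}$$

### 5.2 Two layers per level

Fix a GNN, with identity layers appended when necessary.

**Lemma 2.** *Suppose that the level-$i$ pairs are switches. Then $x_t(T(y,N))$ does not depend on $y$ for $t\le2i+1$. The preactivation of layer $2i+2$ at the root is $\beta(N)+\sum_jy_j\delta_j$, where the $\delta_j$ do not depend on $N$, and $\beta$ is affine for large $N$.*

*Proof.* The sum received by the root in layer $t$ is
$$x_{t-1}(Q)+N\,x_{t-1}(P+M)+\sum_jy_j\big(x_{t-1}(M_j^+)-x_{t-1}(M_j^-)\big).$$
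The last sum vanishes for $t\le2i+1$. A piecewise linear function of an eventually affine function of $N$ is eventually affine. Both claims follow by induction on $t$, with $\delta_j=(x_{2i+1}(M_j^+)-x_{2i+1}(M_j^-))A_{2i+2}$. ∎

So layer $2i+2$ is the first to see $y$, and each of its neurons sees only one linear form in $y$. We will cancel all these neurons at once. The multiplicities have to be integers, although the weights are real.

Write $\Delta_aF(y)=F(y+a)-F(y)$, and $\Delta_1,\Delta_2$ for the differences along the unit vectors. The next lemma is proved in the appendix.

**Lemma 3.** *Let $f:\mathbb Z^2\to\mathbb Z$ be such that $\Delta_1\Delta_2f$ is nonzero and finitely supported. Let $\ell_1,\dots,\ell_m$ be real affine functions on $\mathbb R^2$. There is a finitely supported $\mu:\mathbb Z^2\to\mathbb Z$ such that $\sum_y\mu(y)f(y)\ne0$, while $\sum_y\mu(y)F(y)=0$ whenever $F$ is affine or is one of the functions $\mathrm{ReLU}(\ell_j)$.*

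**Lemma 4.** *There are switches of every level and every color.*

*Proof.* At level 0, take single vertices of the required color. Label them $\{p\},\{p'\}$ in $M^+$, and $\{p,p'\},\emptyset$ in $M^-$.

Assume that level-$i$ switches exist. Fix a color, and consider the trees $T(y,N)$ with $y_3=0$. By Lemma 2, for large $N$, each coordinate of $x_{2i+2}(T(y,N))$ is an affine function of $y$ plus a linear combination of terms
$$\mathrm{ReLU}(\ell_j(y)+\alpha_jN).$$
The finitely many $\ell_j$ and $\alpha_j$ do not depend on $N$.

Let $f(y)=\chi(gy_1)\chi(gy_2)$. The function $z\mapsto\chi(gz)$ is eventually constant in both directions. It is not constant, because $\chi(0)\neq\chi(+\infty)$. So $\Delta_1\Delta_2f$ is nonzero and finitely supported, and Lemma 3 gives some $\mu$. We choose its sign so that $\sum_y\mu(y)f(y)<0$.

Now choose $N$ so large that the description above applies and, on the support of $\mu$:

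- the trees $T(y,N)$ are defined and satisfy (2);
- each $\ell_j(y)+\alpha_jN$ with $\alpha_j\ne0$ has constant sign.

Let $M^\pm$ contain $\max(\pm\mu(y),0)$ copies of $T(y,N)$ for each $y$. Since $\sum_y\mu(y)=0$, the two multisets have the same size, and the same sums of states for $t\le2i+1$. For $t=2i+2$, the terms with $\alpha_j=0$ are cancelled by the choice of $\mu$. The other terms are affine on the support of $\mu$, so they are cancelled too.

Finally, $\varphi_{i+1}$ has truth value $(1-f(y))/2$ in $T(y,N)$. The gap is therefore $-\frac12\sum_y\mu(y)f(y)>0$. ∎

### 5.3 The last level

**Proposition 5.** *Let $d\ge1$. No GNN with $2d-1$ layers captures $\varphi_d$. If $\theta$ is not equational, no GNN with $2d$ layers captures $\xi_d$.*

*Proof.* Build the trees $T(y,N)$ from switches of level $d-1$. Choose $z_0\ge1$ such that $\chi(\pm gz)=\chi(\pm\infty)$ for all $z\ge z_0$.

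For large $N$, the formula $\varphi_d$ distinguishes $y=(0,0,0)$ from $y=(z_0,0,0)$, by (2). By Lemma 2, the state $x_{2d-1}$ does not. This proves the first claim.

With $2d$ layers, the score of $T(y,N)$ is an affine function of $y$ plus a linear combination of terms $\mathrm{ReLU}(\omega\cdot y+\eta)$. The number of terms and the vectors $\omega$ do not depend on $N$. Call an integer $z$ *bad* if some term has $\omega_3\ne0$ and
$$|\eta\pm\omega_3z|\le z_0(|\omega_1|+|\omega_2|)$$
for one of the two signs. The number of bad integers is at most some integer $B$ that does not depend on the offsets $\eta$.

Fix $N$ so that the trees are defined and satisfy (2) whenever $\max_j|y_j|\le z_0+B$. Then pick $z\in\{z_0,\dots,z_0+B\}$ that is not bad. For $\varepsilon\in\{-1,1\}^3$, let $S(\varepsilon)$ be the score at $y=(\varepsilon_1z_0,\varepsilon_2z_0,\varepsilon_3z)$.

A term with $\omega_3=0$ does not depend on $\varepsilon_3$. Any other term is affine in $(\varepsilon_1,\varepsilon_2)$ once $\varepsilon_3$ is fixed, because $z$ is not bad. Hence
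$$\sum_\varepsilon\varepsilon_1\varepsilon_2\varepsilon_3\,S(\varepsilon)=0 .$$
Since $\chi(-\infty)\ne\chi(+\infty)$, the formula $\xi_d$ holds exactly at the four points with one given value of $\varepsilon_1\varepsilon_2\varepsilon_3$. A GNN capturing it would have $S\ge0$ at these points and $S<0$ at the other four. The sum would then be nonzero. ∎

Propositions 1–5 together prove Theorem 1.

### 5.4 Undirected graphs and global readout

On an undirected graph, information also flows from a parent into its subtrees. A *global readout* adds to each preactivation a linear function of $\sum_vx_{t-1}(v)$, where $v$ ranges over the whole graph. For rational networks, neither feature saves a layer.

**Theorem 2.** *Theorem 1 remains true for rational GNNs on undirected graphs, with or without global readout.*

*Proof.* The upper bounds hold on all graphs. The proof of Proposition 4 applies to the disjoint union of its two graphs, made undirected. It remains to adapt Sections 5.1–5.3.

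A tree *hangs* from a vertex $u$ if its only edge to the rest of the graph joins its root to $u$. An induction on $t$ gives the following fact.

$(*)$ If two vertices of a graph have the same states before time $t$, then isomorphic labeled trees hanging from them have the same states up to time $t$.

*The trees.* We evaluate a tree of level $i$ as hanging from a vertex with no proposition of level less than $i$. The root of $T(y,N)$ then has one extra neighbor, all of whose types are $w^*$. We compensate by taking $\tau_j(Q)=n-e_{w^*}$, which is possible since $n\ge r$. By induction on the level, the truth values do not depend on the rest of the graph, and (2) still holds.

*The switches.* We now ask that all trees of a switch have the same unlabeled shape. We also ask that its equalities hold in every graph in which all its trees hang from a common vertex. The level-0 switches qualify. If the level-$i$ switches qualify, the shape of $T(y,N)$ does not depend on $y$.

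Consider any graph in which several trees $T(y,N)$, with the same color and the same $N$, hang from a common vertex. Their roots receive the same contribution from that vertex and from the readout. Each root carries every tree of every $M_j^\pm$, because $N>\max_j|y_j|$. With $(*)$, the induction of Lemma 2 shows that the roots have the same states up to time $2i+1$. Their next preactivations are $\beta+\sum_jy_j\delta_j$, where $\beta$ and the $\delta_j$ now depend on the graph.

We claim that the $\delta_j$ range over a finite set that depends neither on the graph nor on $N$. Two trees of the same shape hanging from one vertex receive the same inputs from outside. The activations are Lipschitz. So the states of corresponding vertices differ by a bound depending only on the GNN and the shape. The two sides of a switch have the same size, hence the $\delta_j$ are bounded. Moreover, all states of a rational GNN have a common denominator, independent of the graph. The claim follows.

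Thus there is a fixed finite set $\Omega\subseteq\mathbb Q^3$ such that each coordinate of $x_{2i+2}$ at the roots is a function of $\omega\cdot y$ for some $\omega\in\Omega$. Set $y_3=0$. For each $\omega\in\Omega$, pick a nonzero $a_\omega\in\mathbb Z^2$ orthogonal to $(\omega_1,\omega_2)$. The operator
$$D=\Delta_1\Delta_2\prod_{\omega\in\Omega}\Delta_{a_\omega}$$
annihilates the constants and every function of one $\omega\cdot y$. It does not annihilate the function $f$ of Lemma 4, because each $\Delta_{a_\omega}$ is injective on finitely supported functions.

Choose $y^0$ with $Df(y^0)\neq0$, and define $\mu$ by $\sum_y\mu(y)F(y)=DF(y^0)$ for all $F$. This $\mu$ replaces the one given by Lemma 3. As in Lemma 4, a suitable sign and a large $N$ give a switch of level $i+1$.

*The last level.* In Proposition 5, one bound $B$ works for all choices of vectors in $\Omega$ and all offsets. For $N$ large, hang all the trees $T(y,N)$ with $\max_j|y_j|\le z_0+B$ from one unlabeled vertex. Both arguments of that proposition apply to their roots in this single graph. ∎

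### 5.5 Compressing a GNN

We return to directed graphs without readout. A property has *radius $d$* if it depends only on the unraveling of the pointed graph to depth $d$.

**Corollary 1.** *Let $d\ge1$, and consider a property of radius $d$ recognized by a basic GNN with any number of layers.*

1. *It is recognized by a basic GNN with $2d+1$ layers.*
2. *If it is first-order definable, then $d+1$ layers suffice.*

*Moreover, for each $L$ with $2\le L\le2d+1$, some property of radius $d$ recognized by a basic GNN needs exactly $L$ layers.*

*Proof.* Translate the GNN into $K^\#$, and replace every $\#$-term at nesting level $d+1$ by $0$. The new formula has depth at most $d$ and evaluates the old one on the truncated unraveling. So it defines the same property, and Proposition 1 applies.

GNNs are invariant under graded bisimulation. On finite graphs, a first-order property with this invariance is definable in graded modal logic [2]. We truncate that formula in the same way and apply Proposition 2.

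The last claim is Theorem 1 at depth $\lfloor L/2\rfloor$, with Q2 for even $L$ and Q3 for odd $L$. ∎

## 6 Related work

Barceló et al. [3] translate graded modal logic into GNNs with one layer per subformula. Nunn and Schwarzentruber [1] extend this to $K^\#$, and obtain $O(d)$ layers through conjunctive normal forms. Proposition 1 is a tightening of their construction. The correspondence and the associated verification problems are developed further in [4,5].

The survey [6] recalls that a multilayer combination function can be unfolded into several layers of the simple form used here. Our lower bounds show that this overhead cannot be avoided. Indeed, the Boolean layers of Proposition 1 do not aggregate, so $d+1$ rounds suffice for $K^\#$ when the combination functions are two-layer perceptrons.

Xu et al. [7] show that a one-layer ReLU perceptron without bias cannot distinguish certain multisets after summation. To simulate color refinement on a fixed graph, Morris et al. [8] use two ReLU layers per round, and Geerts, Mazowiecki and Pérez [9] reduce this to one. In our setting, one network must work on all graphs, and the factor two can be removed exactly for graded modalities.

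Loukas [10] proves depth lower bounds that weaken as the width grows. Barceló et al. [11] separate activation functions, also by following a network along a growing family of graphs. We are not aware of an earlier exact layer bound for these logics, or of a width-independent lower bound exceeding the radius by a constant factor.

Several of our tools are classical.

- Merging equations over the nonnegative integers, as in Proposition 2, goes back to Mathews [12].
- Proposition 3 uses polynomial fingerprinting.
- Products of difference operators that cancel finitely many rational directions are the switching components of discrete tomography [13]. Lemma 3 extends this cancellation to ReLU neurons of irrational direction.
- The eight-point argument of Proposition 5 is a variant of known obstructions to exclusive or for networks with one hidden layer [14].
- Being graded is monadic decomposability of $R$, which was already known to be decidable [15].

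## 7 Perspectives

Theorem 1 concerns the worst formula of a logic. We do not know whether the least number of layers of a given formula is computable. We also leave open whether Theorem 2 holds for real weights.

Our translations may use exponentially large states, so the trade-off between size and layers remains to be studied. On graphs of bounded out-degree, every modality agrees with a graded one, and $d+1$ layers always suffice. There, the question becomes how fast the width must grow with the degree.

## A Appendix

### A.1 Proof that real neurons can be cancelled with integer multiplicities (Lemma 3)

Let
$$\Phi(y)=\big(1,\,y_1,\,y_2,\,\mathrm{ReLU}(\ell_1(y)),\dots,\mathrm{ReLU}(\ell_m(y))\big).$$
Suppose that no suitable $\mu$ exists. By clearing denominators, every rational linear relation among the vectors $\Phi(y)$, $y\in\mathbb Z^2$, also holds among the numbers $f(y)$. So $\Phi(y)\mapsto f(y)$ extends to a $\mathbb Q$-linear map $\mathbb R^{m+3}\to\mathbb Q$. This gives
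$$f(y)=f_0(y)+\sum_j\lambda_j\big(\mathrm{ReLU}(\ell_j(y))\big),$$
where $f_0$ is affine and each $\lambda_j:\mathbb R\to\mathbb Q$ is $\mathbb Q$-linear. We absorb the terms with constant $\ell_j$ into $f_0$. We group the others by the direction of the level lines of $\ell_j$.

For each rational direction that occurs, pick a nonzero integer vector $a$ along it. Let $D=\Delta_1\Delta_2\prod_a\Delta_a$. This operator annihilates all affine functions and all the groups of rational direction. Each $\Delta_a$ is injective on finitely supported functions, so $Df$ is nonzero and finitely supported. We obtain
$$Df=\sum_\nu F_\nu,$$
where $\nu$ ranges over the irrational directions and $F_\nu$ is the image under $D$ of the group of direction $\nu$. We show that every $F_\nu$ is zero, which is a contradiction.

Consider a term $\lambda(\mathrm{ReLU}(\ell(y)))$ with $\ell(y)=\omega_0+\omega_1y_1+\omega_2y_2$. At lattice points, it equals $0$ on the closed half-plane $\ell\le0$. It equals $\lambda(\omega_0)+\lambda(\omega_1)y_1+\lambda(\omega_2)y_2$ on the closed half-plane $\ell\ge0$. This has two consequences.

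1. $F_\nu$ vanishes outside a strip of direction $\nu$. Indeed, $D$ uses finitely many shifts and annihilates affine functions.
2. Finitely many lines of direction $\nu$ cut the plane into closed strips of positive width and two closed half-planes. At the lattice points of each piece, $F_\nu$ agrees with an affine function with rational coefficients.

Strips of different directions have a bounded intersection. By point 1, and since $Df$ is finitely supported, each $F_\nu$ is finitely supported.

Each piece in point 2 contains a strip of direction $\nu$ and of positive width. As $\nu$ is irrational, this strip contains infinitely many lattice points, by Kronecker's density theorem. The affine function of the piece vanishes at all but finitely many of them. But the zero set of a nonzero rational affine function is empty or is a line of rational direction, so it meets the strip in a bounded set. The affine function is therefore zero. This holds for every piece, so $F_\nu=0$. ∎
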